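\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\vps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\fM}{\mathfrak M}
\newcommand{\RR}{\mathbb R}
\newcommand{\td}{\tau^{\downarrow}}
\newcommand{\tu}{\tau^{\uparrow}}

\begin{document}

\title[Sharp bounds for the utility maximization problem]
{Sharp bounds for the utility maximization problem in continuous markets
with a given law of the mean-variance tradeoff}
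\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the maximal expected utility over all markets whose prices are
continuous semimartingales satisfying the structure condition and whose
terminal mean-variance tradeoff has a prescribed law. For a differentiable,
strictly concave utility function $U$ satisfying the Inada conditions, we
reduce the exact upper and lower bounds to two problems for one Brownian motion
and show that a worst market exists. When $1/U'$ is convex or concave, as it is
for power, exponential and logarithmic utilities, we find a best market. It is
complete, it is built from the inverse first-passage problem, and it is the
same for all utility functions of each class. For these two classes we prove
that the lower bound is the value of the problem in which trading is always
stopped in the poorest, respectively the richest, scenarios. As applications we
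find the critical tail of the tradeoff for finiteness of power utility, and we
describe all laws of the tradeoff which guarantee an equivalent martingale
measure.

\bigskip
\noindent{\bf 2020 Mathematics Subject Classification}: 91G10, 60G40, 60G44,
93E20.

\noindent{\bf Key words and phrases}: Utility maximization problem, incomplete
markets, mean-variance tradeoff, inverse first-passage problem, Novikov's
condition.
\end{abstract}

\maketitle

\section{Introduction}

An investor with initial capital $x$ and utility function $U$ faces the problem
of finding
\begin{equation}\label{value}
u(x)=\sup_{\pi}EU\Big(x+\int_0^T\pi_t\,dS_t\Big),
\end{equation}
where $\pi$ runs through the admissible strategies. We suppose that the
discounted price $S$ is a continuous $\RR^d$-valued semimartingale satisfying
the structure condition
\begin{equation}\label{sc}
S_t=S_0+M_t+\int_0^td\la M\ra_s\lambda_s,\qquad
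K_t=\int_0^t\lambda_s'\,d\la M\ra_s\lambda_s<\infty,\quad t\le T,
\end{equation}
where $M$ is a local martingale. The random variable $K=K_T$ is the
mean-variance tradeoff, that is, the squared market price of risk accumulated
up to the horizon.

Problem \eqref{value} goes back to Merton \cite{Me}, and its duality theory was
completed by Kramkov and Schachermayer \cite{KS}. Mania and Tevzadze
\cite{MT,MT2} describe the value function, under regularity conditions, by a
backward stochastic PDE, and Horst et al.\ \cite{HH} use a forward-backward
system. These equations involve the whole structure of the market and can
seldom be solved. The explicit solutions of \cite[Section 4]{MT} all come from
the tradeoff. For logarithmic utility $u(x)=\log x+\frac12EK$. For power and
exponential utilities two extreme cases are solved there, in which a certain
function of $K$ is either attainable or orthogonal to the market. For
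$U(x)=x^p$, $0<p<1$, and $q=p/(p-1)$ they give
\begin{equation}\label{cases}
u(x)=x^p\big(E\,\mathcal E_T^q(-\lambda\cdot M)\big)^{1-p}
\qquad\text{and}\qquad u(x)=x^pEe^{-qK/2}.
\end{equation}
Intermediate formulas are known under assumptions on the correlation between
the prices and the factors; see Zariphopoulou \cite{Za}, Tehranchi \cite{Te},
and Frei and Schweizer \cite{FS}.

Our aim is to find what the tradeoff says about the value when nothing is
assumed about its dependence on the prices, and which markets are really the
extreme ones. We fix an arbitrary law $\mu$ on $[0,\infty)$. Let $u_-(x)$ and
$u_+(x)$ be the infimum and the supremum of \eqref{value} over all markets
\eqref{sc} with $K\sim\mu$, with any filtration and any number of assets.
Throughout, $U$ is differentiable and strictly concave, and satisfies the Inada
conditions on $(0,\infty)$ or on $\RR$.

In Theorem \ref{range} we express $u_-$ and $u_+$ through randomized stopping
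times, with law $\mu$, of one Brownian motion $B$. A worst market exists, and
any level below $u_-(x)$ is secured in all the markets at once by a single rule
for trading the growth optimal portfolio.

The main results concern utility functions for which $1/U'$ is convex or
concave. The first class contains the exponential utility and the negative
powers, and the second contains $x^p$, $0<p<1$. Let $b$ be the boundary whose
first-passage time
$$
\td=\inf\{t>0:B_t<b(t)\}
$$
has law $\mu$ (an atom of $\mu$ at zero is produced by an independent coin).
Let $\tu$ be the same time for $-B$. We prove the following.

1) A best market is a complete market which closes when its tradeoff reaches
$\tu$ if $1/U'$ is convex, and $\td$ if $1/U'$ is concave (Theorem
\ref{best}). It depends neither on $x$ nor on the choice of $U$ within the
class.

2) For a wealth process $X$, indexed by the tradeoff, let $\tau(X)$ be a
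first-passage time of $X$ \emph{itself} with law $\mu$. The boundary is a lower
one if $1/U'$ is convex and an upper one if $1/U'$ is concave. Then (Theorem
\ref{worst})
\begin{equation}\label{main}
u_-(x)=\sup_XEU(X_{\tau(X)}).
\end{equation}
For a given $X$ the time $\tau(X)$ need not be the most harmful one. The
content of \eqref{main} is that the investor cannot profit from this.

3) Under a monotonicity condition on $b$, the mirror image of the best market
is a worst one (Corollary \ref{mirror}). In general a worst market may have to
be incomplete, and we have the formula \eqref{main} but no closed form.

The gap between the bounds can be large. Let $U(x)=\sqrt x$ and let $K$ be
inverse Gaussian with mean $1$ and variance $0.16$. The certainty equivalent of
a unit capital then ranges from about $2.1$ to about $12.2$. The second case of
\eqref{cases} gives about $2.8$, so it is not extreme.

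We also obtain exact conditions on $\mu$ for the problem to be well posed. Put
$\bar\mu(t)=\mu((t,\infty))$ and $\kappa=p/(2(1-\sqrt p)^2)$. By H\"older's
inequality the value for $U(x)=x^p$ is finite if $Ee^{\kappa K}<\infty$. Frei,
Mocha and Westray \cite{FMW} showed that this constant is sharp in the scale of
conditional exponential moments. For tails
$\bar\mu(t)\asymp t^{-\gamma}e^{-\kappa t}$ the moment condition means
$\gamma>1$. We show in Theorem \ref{power} that the value is finite in all
markets if and only if
$$
\gamma>1-\sqrt p/2 .
$$
Finally, every market with $K\sim\mu$ has an equivalent martingale measure if
and only if $t/2+\log\bar\mu(t)$ is not an upper function of Brownian motion
(Theorem \ref{novikov}). Sufficient conditions of this type are due to Novikov
\cite{No} and to Cherny and Shiryaev \cite{ChSh}. Our addition is a form which
is also necessary.

Several of our tools are known. The tradeoff was used as a clock by Kardaras
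and Platen \cite{KP}. The inverse first-passage problem was solved by Anulova
\cite{An}; see also Ekstr\"om and Janson \cite{EJ}. Optimal stopping with a
prescribed law was studied by Bayraktar and Miller \cite{BM} and by Beiglb\"ock
et al.\ \cite{BEES}. The latter paper proves that first-passage times are
optimal for several Brownian functionals, and it is the closest work to our
upper bound. The order argument in Lemma \ref{order} is of the kind used by
Klump and Kolb \cite{KK}. The lower bound is a game between an investor and a
stopper with a prescribed law, which these papers do not treat. Its one-period
ingredient is the effect of the shape of $1/U'$ on the marginal value of
wealth, which is familiar in economics; see Gollier \cite{Go}.

\section{Assumptions and auxiliary facts}

By a \emph{market} we mean a continuous semimartingale \eqref{sc} on a filtered
probability space satisfying the usual conditions, with trivial $\cF_0$. A
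martingale measure is an equivalent measure under which $S$ is a local
martingale. We do not assume that one exists; Theorem \ref{novikov} tells for
which $\mu$ this is automatic. For every wealth process $X=x+\pi\cdot S$ the
product $\mathcal E(-\lambda\cdot M)X$ is a local martingale.

Let $D=(0,\infty)$ or $D=\RR$, and fix $x\in D$. We always assume

\smallskip
{\bf U1)} $U:D\to\RR$ is continuously differentiable and strictly concave, and
$U'$ maps $D$ onto $(0,\infty)$.
\smallskip

\noindent
Put $h=1/U'$, $I=(U')^{-1}$ and $\wt U(y)=\sup_{z\in D}(U(z)-yz)$, $y\ge0$. In
Sections 4 and 5 we add one of the conditions

\smallskip
{\bf U2)} $h$ is convex,\qquad\qquad {\bf U3)} $h$ is concave.
\smallskip

\noindent
Since $h$ is positive and strictly increasing, U3) forces $D=(0,\infty)$.

A wealth process is \emph{admissible} if it is bounded from below and takes
values in the closure of $D$. We set $U(0)=U(0+)$, and $EU(X_T)=-\infty$ if the
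negative part of $U(X_T)$ is not integrable.

\begin{remark}\label{compact}
The value \eqref{value} does not change if each wealth process is required to
stay in some compact subset of $D$. Indeed, replace $X$ by
$\vps x+(1-\vps)X$, stop it at a high level, and use Fatou's lemma and the
concavity of $U$.
\end{remark}

{\it Randomized stopping times.}
On the canonical space $C(\RR_+)\times[0,1]$ let $B$ be a Brownian motion and
$\theta$ an independent uniform variable. Let $(\cF^B_t)$ and $(\cG_t)$ be the
augmented filtrations generated by $B$ and by $(\theta,B)$. Put
$$
R_t=B_t+t,\qquad Z_t=e^{-B_t-t/2}.
$$
On this space ``stopping time'' refers to $(\cG_t)$, and $\cT(\mu)$ is the set
of stopping times with law $\mu$. Since $EZ_{\tau\wedge t}=1$, every finite
stopping time satisfies
\begin{equation}\label{defect}
1-EZ_\tau=\lim_{t\to\infty}E[Z_t;\tau>t].
\end{equation}

Let $\cP$ be the set of laws of $(B,\tau)$ for finite stopping times $\tau$. We
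use two standard facts (Baxter and Chacon \cite{BC}, Jacod and M\'emin
\cite{JM}).

\smallskip
{\bf F1)} A law on $C(\RR_+)\times\RR_+$ with the Wiener measure as first
marginal belongs to $\cP$ if and only if
$E[\chi(\tau)(f(B)-E(f(B)|\cF^B_t))]=0$ for all $t$, all bounded Borel $f$ and
all continuous $\chi$ vanishing on $[t,\infty)$. In particular, $\cP$ contains
the law of any Brownian motion together with a finite stopping time of any
filtration in which it is a Brownian motion.

{\bf F2)} For laws with this first marginal, weak convergence implies
convergence of $EF(B,\tau)$ for every bounded Borel $F$ which is continuous in
its second argument.
\smallskip

\noindent
Thus $\cP$ is convex and closed, and its subset $\cP(\mu)$ given by
$\tau\in\cT(\mu)$ is convex and compact.

\begin{definition}
A finite stopping time $\tau$ is a \emph{lower barrier time} of a continuous
process $X$ if there is a Borel function $\xi:\RR_+\to[-\infty,\infty]$ such
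that a.s.
\begin{equation}\label{barrier}
X_t\ge\xi(t)\quad\text{for all }t<\tau,\qquad X_\tau\le\xi(\tau).
\end{equation}
An \emph{upper barrier time} of $X$ is a lower barrier time of $-X$.
\end{definition}

The proof of the next lemma is Anulova's compactness argument \cite{An}, with
randomization added.

\begin{lemma}\label{exist}
Every continuous $(\cF^B_t)$-adapted process $X$ has a lower barrier time in
$\cT(\mu)$.
\end{lemma}

{\it Proof.} At each time $j/n$, $j\ge0$, stop the mass
$\mu(((j-1)/n,j/n])$ of those surviving paths on which $X_{j/n}$ is smallest,
using $\theta$ to break ties. This gives a lower barrier time $\tau_n$ whose
boundary $\xi_n$ equals $-\infty$ off the grid. The sets
$$
A_n=\{(t,z):t=\infty\text{ or }z\le\xi_n(t)\}
$$
are closed in $[0,\infty]\times[-\infty,\infty]$. Along a subsequence they
converge in the Hausdorff metric to a set $A$ of the same form, with an upper
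semicontinuous boundary $\xi$. Along a further subsequence the laws of
$(B,\tau_n)$ converge to the law of some $(B,\tau)$ with $\tau\in\cT(\mu)$.

By F2), $(X,\tau_n)\to(X,\tau)$ in law. Pass to copies $(X^n,\tau_n)$ which
converge a.s. Since $(\tau_n,X^n_{\tau_n})\in A_n$, we get
$X_\tau\le\xi(\tau)$. If $t<\tau$, choose $(t_n,z_n)\in A_n$ tending to
$(t,\xi(t))$. For large $n$ we have $t_n<\tau_n$, hence $X^n_{t_n}\ge z_n$.
Therefore $X_t\ge\xi(t)$. \qed

\smallskip
Let $\td\in\cT(\mu)$ be a lower barrier time of $B$, with boundary $b$, and let
$\tu$ be the same functional of $(-B,\theta)$. The event $\Gamma=\{\td>0\}$
belongs to $\cG_0$ and so is independent of $B$. Moreover,
\begin{equation}\label{passage}
\td=\inf\{t>0:B_t<b(t)\}\quad\text{a.s. on }\Gamma .
\end{equation}
Indeed, ``$\le$'' follows from \eqref{barrier}. For rational $0<r<r'$ the
variable $\inf_{[r,r']}(B-b)$ is the sum of $B_r$ and a variable independent of
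$B_r$, so it is a.s.\ different from zero. Hence it is negative on
$\{r<\td<r'\}$, which gives ``$\ge$''.

\begin{lemma}\label{order}
Let $\tau$ be a stopping time and $A$ a constant such that
$P(\tau>t)\le A\bar\mu(t)$ for all $t$. Then, for every nondecreasing $f\ge0$
and every $t$ which is not an atom of $\mu$,
\begin{equation}\label{ord}
E[f(B_t);\tau>t]\le A\,E[f(B_t);\td>t].
\end{equation}
The same is true for nonincreasing $f\ge0$ with $\tu$ in place of $\td$.
\end{lemma}

{\it Proof.} Choose increasing finite sets $\Delta_n\subset(0,\infty)$ such
that the points $(t,b(t))$, $t\in\bigcup\Delta_n$, are dense in the graph of
$b$ over $(0,\infty)$. Put $\tau_n=\inf\{t\in\Delta_n:B_t<b(t)\}$ on $\Gamma$
and $\tau_n=0$ elsewhere. By \eqref{passage} and the continuity of $B$ we have
$\tau_n\downarrow\td$. So it suffices to prove \eqref{ord} with $\tau_n$ in
place of $\td$, for all $t$.

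This is clear for $t=0$. Suppose that it holds at time $s$ and that $(s,t)$
contains no point of $\Delta_n$. The heat semigroup preserves monotonicity, so
$$
E[f(B_t);\tau>t]\le E[f(B_t);\tau>s]\le A\,E[f(B_t);\tau_n>s].
$$
If $t\notin\Delta_n$, this is the claim. If $t\in\Delta_n$, it is enough to
take $f=1_{(z,\infty)}$. For $z\ge b(t)$ the events $\{B_t>z,\tau_n>s\}$ and
$\{B_t>z,\tau_n>t\}$ coincide. For $z<b(t)$ we have
$$
A\,P(B_t>z,\tau_n>t)=A\,P(\tau_n>t)\ge A\bar\mu(t)\ge P(\tau>t).
$$
The last assertion follows by symmetry. \qed

\begin{remark}\label{true}
We always have $EZ_{\td}=1$. Take $\tau\in\cT(\mu)$ independent of $B$ and
$f(B_t)=(n-Z_t)^+$. Then \eqref{ord} gives
$E[Z_t\wedge n;\td>t]\le\bar\mu(t)$, and we conclude by \eqref{defect}.
\end{remark}

\section{The range of the value function}

Let $\overline\cX$ be the set of processes $X=x+H\cdot R$, with $H$
predictable for $(\cF^B_t)$, which are bounded from below and take values in
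the closure of $D$. Let $\cX$ consist of those which stay in a compact subset
of $D$. For a finite stopping time $\tau$ put
\begin{equation}\label{JC}
J(\tau)=\sup_{X\in\cX}EU(X_\tau),\qquad
C(\tau)=\inf_{y\ge0}\big(E\wt U(yZ_\tau)+xy\big).
\end{equation}
There is one exception: if $D=\RR$ and $EZ_\tau<1$, we put
$C(\tau)=U(\infty)$. As in Remark \ref{compact}, $\cX$ may be replaced by
$\overline\cX$ in \eqref{JC}.

We attach two markets to $\tau$. Each has one risky asset, the augmented
filtration generated by its price, and tradeoff $K=\tau$. Let
$\rho(t)=(t-T/2)^+/(T-t)$ and $\rho(T)=\infty$.

In the market $\fM_0(\tau)$ the price is $S_t=R_{\tau\wedge\rho(t)}$.

In the market $\fM_1(\tau)$ the price is
$S_t=B'_{t\wedge T/2}+R_{\tau\wedge\rho(t)}$. Here $B'$ is a Brownian motion
independent of $B$, and $\theta$ is realized as a function of $B'_{T/2}$. This
market is complete. By martingale representation, a claim $\zeta\ge0$ with
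$EZ_\tau\zeta<\infty$ is the terminal value of a nonnegative wealth process
with initial capital $EZ_\tau\zeta$.

\begin{lemma}\label{sandwich}
{\rm a)} For every market there is a stopping time $\tau$ with the same law as
$K$ such that $\mathcal E_T(-\lambda\cdot M)$ has the same law as $Z_\tau$ and
$$
J(\tau)\le u(x)\le C(\tau).
$$
{\rm b)} The values of $\fM_0(\tau)$ and $\fM_1(\tau)$ are $J(\tau)$ and
$C(\tau)$.
\end{lemma}

{\it Proof.} a) By the Dambis--Dubins--Schwarz theorem
\cite[Chapter V]{RY}, on an extension of the space
$(\lambda\cdot M)_t=B_{K_t}$, where $B$ is a Brownian motion in a filtration
for which $K$ is a stopping time. By F1) the pair $(B,K)$ has the law of some
$(B,\tau)$. We have $(\lambda\cdot S)_t=R_{K_t}$ and
$\mathcal E_t(-\lambda\cdot M)=Z_{K_t}$.

Let $X=x+H\cdot R\in\cX$, and write $H_s=H(s,B_{\cdot\wedge s})$ with a Borel
functional $H$. The process $(K_t,B_{\cdot\wedge K_t})$ is continuous and
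adapted to the market filtration. Hence
\begin{equation}\label{rule}
\pi_t=H(K_t,B_{\cdot\wedge K_t})\lambda_t
\end{equation}
is predictable. By the time change formula for stochastic integrals its wealth
is $X_{K_t}$. Thus $u(x)\ge J(\tau)$.

If $X$ is a wealth process with $X\ge-c$, then $Z_{K_t}(X_t+c)$ is a
supermartingale. So $EZ_KX_T\le x$ for admissible $X$, provided that
$D=(0,\infty)$ or $EZ_K=1$. Now $U(X_T)\le\wt U(yZ_K)+yZ_KX_T$ gives
$u(x)\le C(\tau)$. In the exceptional case this bound is trivial.

b) The arguments just given show that both values lie between $J(\tau)$ and
$C(\tau)$.

Consider a strategy in $\fM_0(\tau)$ whose wealth stays in a compact interval
of $D$. It is a predictable functional of the path of $S$. So, in the clock
$\rho$, it agrees on $[0,\tau]$ with an $(\cF^B_t)$-predictable process $H$.
Stop $H$ when $\int H^2dt$ reaches $n$, or when $x+H\cdot R$ leaves a slightly
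larger compact interval of $D$. We get processes $X^n\in\cX$ with a common
compact range, and $X^n_\tau$ equals the terminal wealth of the strategy on
$\{\int_0^\tau H^2dt<n\}$. By bounded convergence the expected utility of the
strategy is at most $J(\tau)$.

Now consider $\fM_1(\tau)$. In the exceptional case, replicating a constant $c$
with borrowed money gives the terminal wealth $x+c(1-EZ_\tau)$. Hence the value
is $U(\infty)$. Otherwise the value is at least $\hat u(x)$, where
\begin{equation}\label{static}
\hat u(z)=\sup\{EU(\zeta):EZ_\tau\zeta\le z\}
\end{equation}
and $\zeta$ runs through the functions of $Z_\tau$ with values in compact
subsets of $D$. The function $\hat u\ge U$ is concave and nondecreasing.
Truncating $I(yZ_\tau)$ and using monotone convergence, we find
$\sup_z(\hat u(z)-yz)=E\wt U(yZ_\tau)$ for $y\ge0$. If $\hat u(x)<\infty$, a
supergradient $y$ of $\hat u$ at $x$ gives
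$\hat u(x)=E\wt U(yZ_\tau)+xy\ge C(\tau)$. If $\hat u(x)=\infty$ there is
nothing to prove. \qed

\begin{theorem}\label{range}
Let U1) be satisfied. The set of values $u(x)\in(-\infty,\infty]$ of the
markets with $K\sim\mu$ has the smallest element
\begin{equation}\label{minimax}
u_-(x)=\min_{\tau\in\cT(\mu)}J(\tau)
=\sup_{X\in\cX}\,\min_{\tau\in\cT(\mu)}EU(X_\tau)
\end{equation}
and the supremum $u_+(x)=\sup_{\tau\in\cT(\mu)}C(\tau)$. Its finite elements
form an interval. For every $c<u_-(x)$ there is a functional $H$ such that the
strategy \eqref{rule} is admissible and has expected utility at least $c$ in
every market with $K\sim\mu$.
\end{theorem}

{\it Proof.} By Lemma \ref{sandwich}, $u_-=\inf J(\tau)$ and
$u_+=\sup C(\tau)$. The quantity $EU(X_\tau)$ is finite and concave in $X$ on
the convex set $\cX$. By F2) it is a continuous affine function of the law of
$(B,\tau)$ on the compact convex set $\cP(\mu)$. Hence $J$ is lower
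semicontinuous and attains its minimum at some $\tau$, and $\fM_0(\tau)$ is a
worst market. The same properties are the hypotheses of Fan's minimax theorem
\cite{Fan}, which gives \eqref{minimax}. For the last assertion take
$X\in\cX$ with $\min_\tau EU(X_\tau)\ge c$.

Finally, take two markets with $K\sim\mu$ and finite values. Keep the prices
constant until $T/2$, toss a biased coin, and run one of the two markets on
$[T/2,T]$ according to the outcome. Again $K\sim\mu$, and the value is the
corresponding convex combination. \qed

\section{The upper bound for the value function}

\begin{theorem}\label{best}
Let U1) and one of U2), U3) be satisfied. Put $\tau^*=\tu$ under U2) and
$\tau^*=\td$ under U3). Then $u(x)\le C(\tau^*)$ in every market such that
$P(K>t)\le\bar\mu(t)$ for all $t$. In particular,
$$
u_+(x)=C(\tau^*),
$$
and this value is attained in the complete market $\fM_1(\tau^*)$.
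\end{theorem}

{\it Proof.} We have $\wt U'(y)=-I(y)=-h^{-1}(1/y)$. Hence $\wt U'$ is locally
Lipschitz and
$$
y^2\wt U''(y)=\psi(y):=(h^{-1})'_+(1/y)\quad\text{a.e.}
$$
The function $\psi\ge0$ is nondecreasing under U2) and nonincreasing under
U3). We claim that, for $y>0$ and any finite stopping time $\tau$,
\begin{equation}\label{occupation}
E\wt U(yZ_\tau)=\wt U(y)+\frac12\int_0^\infty E[\psi(yZ_t);\tau>t]\,dt,
\end{equation}
provided that $D=(0,\infty)$ or $EZ_\tau=1$.

Put $Y=yZ$ and $\vps=y-EY_\tau$, and let $L^k$ be the local time of $Y$ at $k$.
Tanaka's formula at $\tau\wedge t$ gives, as $t\to\infty$,
$E(k-Y_\tau)^+=(k-y)^++\frac12EL^k_\tau$. For $k>y$ this means
$E(Y_\tau-k)^+=\frac12EL^k_\tau-\vps$. By Taylor's formula
\begin{align*}
\wt U(Y_\tau)=\wt U(y)-I(y)(Y_\tau-y)&+\int_0^y(k-Y_\tau)^+\wt U''(k)\,dk\\
&+\int_y^\infty(Y_\tau-k)^+\wt U''(k)\,dk .
\end{align*}
Take expectations. If $\vps>0$, then $D=(0,\infty)$ and
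$\int_y^\infty\wt U''(k)dk=I(y)$, so the terms containing $\vps$ cancel. We are
left with $\wt U(y)+\frac12E\int_0^\infty L^k_\tau\wt U''(k)dk$. This is
\eqref{occupation} by the occupation times formula.

Now take a market as in the theorem, and let $\tau$ be given by Lemma
\ref{sandwich}. It suffices to show that $C(\tau)\le C(\tau^*)$. If $D=\RR$ and
$EZ_{\tau^*}<1$, this is trivial. If $D=\RR$ and $EZ_{\tau^*}=1$, then
$\tau^*=\tu$, and $EZ_\tau=1$ by Lemma \ref{order} and \eqref{defect}. So in
all the remaining cases \eqref{occupation} applies to both $\tau$ and $\tau^*$.
As a function of $B_t$, $\psi(yZ_t)$ is nonincreasing under U2) and
nondecreasing under U3). Lemma \ref{order} therefore gives
$E\wt U(yZ_\tau)\le E\wt U(yZ_{\tau^*})$ for all $y$. \qed

\begin{remark}
The wealth of the growth optimal portfolio is $1/Z$. Thus an investor of class
U2) prefers a market whose opportunities last after losses, and an investor of
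class U3) prefers one whose opportunities last after gains.
\end{remark}

\section{The lower bound for the value function}

In this section ``barrier time'' means a lower barrier time under U2) and an
upper barrier time under U3).

\begin{theorem}\label{worst}
Let U1) and one of U2), U3) be satisfied. If $X\in\overline\cX$ and
$\tau\in\cT(\mu)$ is a barrier time of $X$, then
\begin{equation}\label{key}
EU(X_\tau)\le u(x)\quad\text{in every market with }K\sim\mu .
\end{equation}
Moreover, for any choice of barrier times $\tau(X)\in\cT(\mu)$,
\begin{equation}\label{formula}
u_-(x)=\sup_{X\in\cX}EU(X_{\tau(X)}).
\end{equation}
In particular, if $\tau\in\cT(\mu)$ is a barrier time of a process
$X\in\overline\cX$ which attains $J(\tau)$, then $\fM_0(\tau)$ is a worst
market.
\end{theorem}

We shall reduce the proof to utility functions which satisfy U2) or U3)
together with the following condition.

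\smallskip
{\bf U*)} U1) holds on $D=(\ell,\infty)$ for a finite $\ell$, and $h'\ge k$
a.e.\ for a constant $k>0$.
\smallskip

Put $N=1/(2k)$. Let $\cW$ be the class of strictly concave increasing functions
$W$ on $D$ such that $W-U$ is bounded and is nonincreasing under U2),
nondecreasing under U3). For $s>0$ define the one-period value
$$
\Phi_sW(z)=\sup\{EW(\zeta):\ \zeta\in D\text{ a.s.},\ EZ_s\zeta\le z\},
\qquad z\in D.
$$

\begin{lemma}\label{period}
Let U*) and one of U2), U3) be satisfied.

{\rm a)} $\Phi_sU\le U+Ns$. If $\sigma\le\sigma'\le\sigma+\delta$ are bounded
stopping times, then $J(\sigma')\le J(\sigma)+N\delta$.

{\rm b)} Let $W\in\cW$. There are Borel functions $I_W:(0,\infty)\to D$ and
$y:D\to(0,\infty)$ such that $\zeta=I_W(y(z)Z_s)$ satisfies $EZ_s\zeta=z$,
$EW(\zeta)=\Phi_sW(z)$ and
\begin{equation}\label{super}
W(z')\le W(\zeta)+y(z)Z_s(z'-\zeta)\quad\text{for all }z'\in D.
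\end{equation}

{\rm c)} $\Phi_s$ maps $\cW$ into itself.
\end{lemma}

{\it Proof.} a) The derivative of $\log(U'e^{kU})$ is $U'(k-h')\le0$. So
$e^{kU}$ is concave, and
\begin{equation}\label{log}
U(z')\le U(z)+k^{-1}\log\big(1+kU'(z)(z'-z)\big),\qquad z,z'\in D.
\end{equation}
If $EZ_s\zeta\le z$, then $\eta=1+kU'(z)(\zeta-z)$ is positive and
$EZ_s\eta\le1$. By Jensen's inequality $E\log\eta\le-E\log Z_s=s/2$, which is
the first claim. Similarly, for $X\in\cX$ the variable
$\eta=1+kU'(X_\sigma)(X_{\sigma'}-X_\sigma)$ satisfies
$E[\eta Z_{\sigma'}/Z_\sigma]=1$. Hence $E\log\eta\le E(\sigma'-\sigma)/2$,
which gives the second claim.

b) By \eqref{log}, $W(z)\le{\rm const}\,(1+\sqrt{z-\ell})$. Under U2) we have
$h(z)=O(z-\ell)$ near $\ell$, so $W(\ell+)=-\infty$. Under U3) we have
$W'_+\ge U'$. In both cases $W'_+(\ell+)=\infty$. Therefore, for each $y>0$,
the function $W(z)-yz$ has a unique maximizer $I_W(y)\in D$. The function $I_W$
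is continuous and nonincreasing, with $I_W(0+)=\infty$, $I_W(\infty)=\ell$ and
$I_W(y)\le{\rm const}\,(1+y^{-2})$. So $y\mapsto EZ_sI_W(yZ_s)$ is a continuous
monotone map onto $D$. Let $y(z)$ be a monotone right inverse.

Inequality \eqref{super} is the definition of $I_W$. Together with the bound on
$W$, it shows that $W(\zeta)$ is integrable. Taking expectations in it, we see
that $\zeta$ is optimal and that $y(z)$ is a supergradient of $\Phi_sW$ at $z$.

c) The optimizers for different $z$ differ, so $\Phi_sW$ is strictly concave.
It is increasing, and $\Phi_sW-U$ is bounded by a) and the inequality
$\Phi_sW\ge W$.

Let U2) hold and write $y=y(z)$. By \eqref{super}, $yZ_s$ is a supergradient of
$W$ at $\zeta$. Since $W-U$ is nonincreasing, $yZ_s\le U'(\zeta)$. By Jensen's
inequality under the measure $Z_sdP$,
$$
1/y\ge EZ_sh(\zeta)\ge h(EZ_s\zeta)=h(z).
$$
Thus $y(z)\le U'(z)$ for all $z$, so $\Phi_sW-U$ is nonincreasing. Under U3)
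each of these inequalities is reversed. \qed

\medskip
{\it Proof of Theorem \ref{worst}.} Barrier times exist by Lemma \ref{exist},
and the inequality ``$\le$'' in \eqref{formula} follows from \eqref{minimax}.
All the other assertions follow from \eqref{key}. By Lemma \ref{sandwich} it
remains to prove that
\begin{equation}\label{goal}
EU(X_\tau)\le J(\sigma)\quad\text{for every }\sigma\in\cT(\mu).
\end{equation}
Let $\xi$ be the boundary of $\tau$. Under U3) this means that \eqref{barrier}
holds with both inequalities for $X$ reversed. We write the proof under U2) and
give the changes for U3) in square brackets.

{\it Step 1. Reductions.} Replacing $X$ and $\xi$ by $\vps x+(1-\vps)X$ and
$\vps x+(1-\vps)\xi$, we may assume that $X\ge\alpha$ for some $\alpha\in D$.
By Fatou's lemma it is then enough to bound $EU(X_{\tau\wedge\bar t})$ for each
$\bar t>0$. Also $J(\sigma\wedge\bar t)\le J(\sigma)$. So we may assume that
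$\tau$ and $\sigma$ have the same law on $[0,\bar t]$, with
$\xi(\bar t)=+\infty$ $[-\infty]$.

Under U2), replace $h$ to the left of $\alpha$ by a tangent line at $\alpha$,
and let $\ell$ be the zero of this line. The new utility function is defined on
$(\ell,\infty)\subset D$, equals $U$ on $[\alpha,\infty)$, and is nowhere
greater than $U$. So the left side of \eqref{goal} is unchanged and the right
side does not increase. [Under U3), replace $h$ to the right of a large $\beta$
by a tangent line at $\beta$. The new utility function equals $U$ on
$(0,\beta]$ and is nowhere greater than $U$, and \eqref{goal} for $U$ follows
by Fatou's lemma as $\beta\to\infty$.] Hence we may assume U*).

{\it Step 2. A Bellman recursion.} Take a grid $0=t_0<\dots<t_m=\bar t$ with
steps $s_j=t_{j+1}-t_j\le\delta$. Put $V_m=U$, $c_m=0$ and, for $j<m$,
\begin{equation}\label{bellman}
W_j=\Phi_{s_j}V_{j+1},\qquad c_j=(W_j-U)(\xi(t_j)),\qquad
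V_j=\min(W_j,U+c_j).
\end{equation}
Here the bounded monotone function $W_j-U$ is extended to $[-\infty,\infty]$ by
its limits at the ends of $D$. The constants $c_j$ play the role of Lagrange
multipliers for the constraint on the law.

By Lemma \ref{period} and backward induction, $W_j,V_j\in\cW$ and
\begin{equation}\label{bounds}
U\le V_{j+1}\le W_j\le U+c_{j+1}+Ns_j,\qquad
0\le c_j\le c_{j+1}+Ns_j\le N\bar t .
\end{equation}
Put $e_j=U+c_j-V_j$, so that $0\le e_j\le N\bar t$ and $e_m=0$. Since $W_j-U$
is monotone,
\begin{equation}\label{sides}
\begin{aligned}
V_j(z)&=W_j(z)&&\text{for }z\ge\xi(t_j)\quad[z\le\xi(t_j)],\\
e_j(z)&=0&&\text{for }z\le\xi(t_j)\quad[z\ge\xi(t_j)].
\end{aligned}
\end{equation}
From $e_j=(U+c_j-W_j)^+$ and \eqref{bounds} we get $e_j\le e_{j+1}+Ns_j$. Hence
\begin{equation}\label{time}
e_i\le e_j+N(t_j-t_i),\qquad i\le j.
\end{equation}
The concave functions $V_j$ lie between $U$ and $U+N\bar t$. So the $e_j$ are
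Lipschitz on each compact subset of $D$, uniformly in $j$ and in the grid.

Denote by $i(t)$ the index of the first grid point not smaller than $t$.

{\it Step 3. A strategy against $\sigma$.} Put $\hat X_0=x$. Let
$\hat X_{t_{j+1}}$ be the optimizer of Lemma \ref{period} b) for $W=V_{j+1}$
and $z=\hat X_{t_j}$, with $Z_{t_{j+1}}/Z_{t_j}$ in place of $Z_s$. The
sequence $Z_{t_j}\hat X_{t_j}$ is a martingale. By martingale representation
$\hat X$ extends to an element of $\overline\cX$.

The positive parts of $V_j(\hat X_{t_j})$ are integrable, because
$E(\hat X_t-\ell)^{1/2}\le((x-\ell)EZ_t^{-1})^{1/2}$. Further,
$$
E\big(V_{j+1}(\hat X_{t_{j+1}})\,|\,\cG_{t_j}\big)=W_j(\hat X_{t_j})\ge
V_j(\hat X_{t_j}).
$$
Stop this submartingale at the index $i(\sigma)$ and use $V_j\le U+c_j$. With
Lemma \ref{period} a) we obtain
\begin{equation}\label{first}
V_0(x)\le J(t_{i(\sigma)})+Ec_{i(\sigma)}\le
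J(\sigma)+N\delta+Ec_{i(\sigma)}.
\end{equation}

{\it Step 4. The given pair $(X,\tau)$.} The process
$Z_t(X_{t\wedge\tau}-\ell)$ is a supermartingale. So \eqref{super}, applied
conditionally on $\cG_{t_j}$, gives
$$
E\big(V_{j+1}(X_{t_{j+1}\wedge\tau})\,|\,\cG_{t_j}\big)\le
W_j(X_{t_j\wedge\tau}).
$$
On $\{i(\tau)>j\}=\{\tau>t_j\}$ the right side equals $V_j(X_{t_j})$, by the
barrier property and \eqref{sides}. Hence $V_j(X_{t_j\wedge\tau})$, stopped at
the index $i(\tau)$, is a supermartingale bounded from below. Therefore
\begin{equation}\label{second}
V_0(x)\ge EV_{i(\tau)}(X_\tau)=EU(X_\tau)+Ec_{i(\tau)}-Ee_{i(\tau)}(X_\tau).
\end{equation}
Since $\tau$ and $\sigma$ have the same law, the multipliers in \eqref{first}
and \eqref{second} cancel, and
\begin{equation}\label{third}
EU(X_\tau)\le J(\sigma)+N\delta+Ee_{i(\tau)}(X_\tau).
\end{equation}

{\it Step 5. Passage to the limit.} There is a countable dense set
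$\Delta\subset[0,\bar t]$, containing $0$ and $\bar t$, such that for each
$t\notin\Delta$ one can find $r_n\in\Delta$ with $r_n\downarrow t$ and
$\xi(r_n)\to\xi(t)$. Indeed, let $O$ run through a countable base of
$[-\infty,\infty]$. Include in $\Delta$ a countable dense subset of each
$\xi^{-1}(O)$, and the countably many points of $\xi^{-1}(O)$ which are
isolated from the right.

Let the grids increase to $\Delta$, so that $\delta\to0$. We show that
$e_{i(\tau)}(X_\tau)\to0$ a.s. If $\tau\in\Delta$, then $\tau$ is eventually a
grid point, and $e_{i(\tau)}(X_\tau)=0$ by the barrier property and
\eqref{sides}. If $\tau\notin\Delta$, take $r_n\downarrow\tau$ as above. Each
$r_n$ is eventually a grid point, and then \eqref{time} gives
$$
e_{i(\tau)}(X_\tau)\le e_{i(r_n)}(X_\tau)+N(r_n-\tau).
$$
We have $\xi(r_n)\to\xi(\tau)\ge X_\tau$ $[\le X_\tau]$. By \eqref{sides} and
the uniform Lipschitz bound near $X_\tau$, the right side tends to zero as
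$n\to\infty$, uniformly over the grids containing $r_n$. This proves the claim.
Now \eqref{goal} follows from \eqref{third} by bounded convergence. \qed

\begin{corollary}\label{mirror}
Let U1) be satisfied and $\mu(\{0\})=0$.

{\rm a)} If U2) holds and $Z_{\td}$ is a nonincreasing function of $\td$, then
$u_-(x)=C(\td)$ and $u_+(x)=C(\tu)$.

{\rm b)} If U3) holds and $Z_{\tu}$ is a nondecreasing function of $\tu$, then
$u_-(x)=C(\tu)$ and $u_+(x)=C(\td)$.

For a finite continuous boundary $b$ the conditions on $Z$ are satisfied if
$b(t)+t/2$, respectively $b(t)-t/2$, is nondecreasing.
\end{corollary}

{\it Proof.} Only the formulas for $u_-$ need a proof. Let $\tau=\td$ in a) and
$\tau=\tu$ in b). By \eqref{passage}, $\tau$ is a stopping time of $(\cF^B_t)$.
In a) we have $EZ_\tau=1$ by Remark \ref{true}, and in b) we have
$D=(0,\infty)$. So $C(\tau)=\hat u(x)$, with $\hat u$ from \eqref{static}.

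Take $[\alpha,\beta]\subset D$ with $\alpha<x<\beta EZ_\tau$. Among the claims
with values in $[\alpha,\beta]$, the supremum \eqref{static} is attained by
$\zeta=(I(yZ_\tau)\vee\alpha)\wedge\beta$, where $y$ is chosen so that
$EZ_\tau\zeta=x$. By assumption $\zeta=\xi(\tau)$, where $\xi$ takes values in
$[\alpha,\beta]$ and is nondecreasing in a), nonincreasing in b). The wealth
process
$$
X_t=Z_{t\wedge\tau}^{-1}E(Z_\tau\xi(\tau)\,|\,\cF^B_t)
$$
belongs to $\overline\cX$ and $X_\tau=\xi(\tau)$. For $t<\tau$ it satisfies
$X_t\ge\xi(t)$ in a) and $X_t\le\xi(t)$ in b). By Theorem \ref{worst},
$EU(\zeta)\le u_-(x)$. Hence $C(\tau)\le u_-(x)$. The converse inequality holds
because $C(\tau)$ is the value of $\fM_1(\tau)$. \qed

\begin{remark}
Without such conditions there may be no complete worst market. Let
$\mu=\frac12(\delta_0+\delta_1)$ and $U(x)=x^p$. Every $\tau\in\cT(\mu)$ is then
independent of $B$. So every complete market has the value
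$x^p(\frac12+\frac12e^{q(q-1)/2})^{1-p}$, which is strictly greater than
$J(\tau)=x^p(\frac12+\frac12e^{-q/2})$. We also note that the last assertion of
Theorem \ref{worst} is a sufficient condition. We do not prove that a worst
market of that form always exists.
\end{remark}

\section{Power, logarithmic and exponential utility functions}

The inverse Gaussian laws will serve as an example. For $v,w>0$ let
$\mu_{v,w}$ be the law which corresponds to the boundary $b(t)=vt-w$. Its mean
is $w/v$ and its variance is $w/v^3$. Moreover,
\begin{equation}\label{laplace}
\int e^{st}\mu_{v,w}(dt)=\exp\big(w(v-\sqrt{v^2-2s})\big),\qquad s\le v^2/2,
\end{equation}
and the integral is infinite for $s>v^2/2$.

\smallskip
{\it Power utility.} Let $U(x)=x^p$ with $0<p<1$, and put $a=-q=p/(1-p)$.
Condition U3) holds. By \eqref{JC} and \eqref{occupation},
\begin{equation}\label{pw}
C(\tau)=x^p(EZ_\tau^q)^{1-p},\qquad
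EZ^q_\tau=1+\frac{a(a+1)}2\int_0^\infty E[Z_t^q;\tau>t]\,dt .
\end{equation}
Let $\mu=\mu_{v,w}$ with $v\ge1/2$. Then $B_{\td}=v\td-w$ and $B_{\tu}=w-v\tu$.
Corollary \ref{mirror} and \eqref{laplace} give
$$
u_\pm(x)=x^p\exp\Big((1-p)\,w\,\big(v\mp a-\sqrt{v^2\mp2av-a}\,\big)\Big),
$$
where $u_+=\infty$ if $v^2-2av-a<0$. The figures in the introduction correspond
to $p=1/2$ and $v=w=5/2$.

\begin{theorem}\label{power}
Let $U(x)=x^p$ with $0<p<1$, and put
$$
\kappa=\frac p{2(1-\sqrt p)^2},\qquad\gamma_0=1-\frac{\sqrt p}2 .
$$
The value is finite in every market with $K\sim\mu$ if and only if
$EZ^q_{\td}<\infty$. This is the case if
$\bar\mu(t)=O(t^{-\gamma}e^{-\kappa t})$ for some $\gamma>\gamma_0$. If
$\liminf_{t\to\infty}t^{\gamma_0}e^{\kappa t}\bar\mu(t)>0$, then the value is
infinite in a complete market with $K\sim\mu$ which has a martingale measure.
\end{theorem}

{\it Proof.} The first assertion follows from Theorem \ref{best} and
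\eqref{pw}. The market $\fM_1(\td)$ has a martingale measure by Remark
\ref{true}.

Put $v=\sqrt{2\kappa}=\sqrt p/(1-\sqrt p)$. Then $v^2-2av-a=0$ and
$(v-a)/v=1/(1+\sqrt p)$. For $\gamma\in\RR$ let $\beta=(\gamma-3/2)/v$ and
$$
\sigma=\inf\{t:B_t<vt+\beta\log(1+t)-1\}.
$$
This is a lower barrier time of $B$. By Girsanov's theorem and Lemma
\ref{ballot} of the Appendix, for $r<v$ and $t\to\infty$,
\begin{align*}
E[e^{rB_t};\sigma>t]&=e^{(rv-v^2/2)t}\,
E\big[e^{-(v-r)B_t};\,B_s\ge\beta\log(1+s)-1,\ s\le t\big]\\
&\asymp e^{(rv-v^2/2)t}\,t^{-(v-r)\beta-3/2}.
\end{align*}
Taking $r=0$ and $r=a$, and using $Z_t^q=e^{aB_t+at/2}$, we get
$$
P(\sigma>t)\asymp t^{-\gamma}e^{-\kappa t},\qquad
E[Z_t^q;\sigma>t]\asymp t^{-\frac32-\frac{\gamma-3/2}{1+\sqrt p}}.
$$
The last function is integrable at infinity if and only if $\gamma>\gamma_0$.

Under the upper bound on $\bar\mu$ we have $P(\td>t)\le A\,P(\sigma>t)$ for
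some $A$ and all $t$. Lemma \ref{order}, applied with the law of $\sigma$ in
place of $\mu$, and \eqref{pw} then give $EZ^q_{\td}<\infty$. Under the lower
bound take $\gamma=\gamma_0$. Then $P(\sigma>t)\le A\bar\mu(t)$ for all $t$,
and the same lemma gives $EZ^q_{\td}=\infty$. \qed

\smallskip
{\it Logarithmic utility.} For $U(x)=\log x$ both U2) and U3) hold, and
$\psi=1$. By \eqref{occupation}, $C(\tau)=\log x+\frac12E\tau$. The processes
$x/Z_{t\wedge n}$ show that $J(\tau)$ has the same value. So $u_-=u_+$, in
agreement with the formula quoted in the introduction.

\smallskip
{\it Exponential utility.} Let $U(x)=-e^{-x}$ and $D=\RR$, so that U2) holds.
By \eqref{JC} and \eqref{occupation},
$$
C(\tau)=-\exp\Big(-x-\frac12\int_0^\infty E[Z_t;\tau>t]\,dt\Big).
$$
By \eqref{defect} this is also true when $EZ_\tau<1$. The integral is the mean
of $\tau$ when $B$ is given the drift $-1$. Thus for $\mu=\mu_{v,w}$ Corollary
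\ref{mirror} gives
$$
u_-(x)=-\exp\Big(-x-\frac w{2(v+1)}\Big),\qquad
u_+(x)=-\exp\Big(-x-\frac w{2(v-1)}\Big),
$$
where the second formula is to be read as $u_+=0$ if $v\le1$.

\section{Existence of martingale measures}

A function $g$ is called an \emph{upper function} if
$P(B_t\le g(t)\text{ for all large }t)>0$. This probability is then equal to
one.

\begin{theorem}\label{novikov}
Let $g(t)=t/2+\log\bar\mu(t)\in[-\infty,\infty)$. The following assertions are
equivalent:

{\rm(i)} $g$ is not an upper function;

{\rm(ii)} $\mathcal E(-\lambda\cdot M)$ is a martingale in every market with
$K\sim\mu$;

{\rm(iii)} every market with $K\sim\mu$ has a martingale measure.
\end{theorem}

{\it Proof.} Let $Q$ be the law on $C(\RR_+)$ under which $R$ is a Brownian
motion. Up to time $t$ we have $dP/dQ=1/Z_t=e^{R_t-t/2}$.

(i)$\Rightarrow$(ii). If (ii) fails, then $EZ_\tau<1$ for some
$\tau\in\cT(\mu)$, by Lemma \ref{sandwich}. In particular $\tau$ is unbounded,
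so $g$ is finite. Let $G_t$ be a version of $P(\tau>t\,|\,B)$ which depends only
on the path up to $t$, and put $G=\inf_nG_n$. By \eqref{defect},
$E^QG=1-EZ_\tau>0$. Since $\bar\mu(t)=E^Q[G_te^{R_t-t/2}]$, we have
$E^Q[Ge^{R_t-g(t)}]\le1$ for all $t$. Hence, with positive $Q$-probability,
$$
\int_0^\infty(1+s)^{-2}e^{R_s-g(s)}ds<\infty .
$$
For $s\in[t,t+1]$ we have $g(s)\le g(t)+1/2$. By the Borel--Cantelli lemma we
also have $R_s\ge R_t-\log(1+t)$ for such $s$ and all large $t$. So the
finiteness of the integral implies that $R_t-4\log(1+t)\le g(t)$ for all large
$t$. The derivative of $4\log(1+t)$ is square integrable on $\RR_+$. By the
Cameron--Martin theorem the $Q$-law of $R_t-4\log(1+t)$, $t\ge0$, is equivalent
to the Wiener measure. Thus $g$ is an upper function.

(ii)$\Rightarrow$(iii) is Girsanov's theorem.

(iii)$\Rightarrow$(i). Let $g$ be an upper function. Then it is finite and
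locally bounded. So for some $c\ge0$ the time
$\sigma=\inf\{t:R_t>g(t)+c\}$ satisfies $Q(\sigma=\infty)>0$. On the other
hand,
$$
P(\sigma>t)=E^Q[e^{R_t-t/2};\sigma>t]\le e^c\bar\mu(t).
$$
By Lemma \ref{order}, $e^cE[Z_t;\tu>t]\ge E[Z_t;\sigma>t]\ge Q(\sigma=\infty)$
whenever $t$ is not an atom of $\mu$. Hence $EZ_{\tu}<1$ by \eqref{defect}. In
the market $\fM_1(\tu)$ there is then a nonnegative wealth process which starts
below $1$ and ends at $1$. This excludes a martingale measure. \qed

\appendix
\section{}

Estimates of the following type go back to Bramson \cite{Br}. We include a
proof by means of the Bessel process, in the spirit of Roberts \cite{Ro}.

\begin{lemma}\label{ballot}
For $\beta\in\RR$ and $r>0$, as $t\to\infty$,
$$
E\big[e^{-rB_t};\,B_s\ge\beta\log(1+s)-1\text{ for }s\le t\big]\asymp
t^{-r\beta-3/2}.
$$
\end{lemma}

{\it Proof.} Put $f(s)=\beta\log(1+s)$ and $Y=1+B$. We shift $B$ by $f$ using
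the Cameron--Martin formula. Since $\int_0^\infty f'(s)^2ds<\infty$ and
$\int_0^tf'dB=f'(t)Y_t-\beta-\int_0^tf''Yds$, the expectation in question is
comparable to $t^{-r\beta}m(t)$, where
$$
m(t)=E\Big[\exp\Big(-(r+f'(t))Y_t+\int_0^tf''(s)Y_sds\Big);\
Y\ge0\text{ on }[0,t]\Big].
$$
Let $\Xi$ be a three-dimensional Brownian motion started at a unit vector $z_0$.
The law of $|\Xi|$ on $[0,t]$ has the density
$Y_t1_{\{Y\ge0\text{ on }[0,t]\}}$ with respect to the law of $Y$. Hence
$$
m(t)=E\Big[|\Xi_t|^{-1}\exp\Big(-(r+f'(t))|\Xi_t|+
\int_0^tf''(s)|\Xi_s|ds\Big)\Big].
$$
Given $\Xi_t=z$, we have $\Xi_s=(1-s/t)z_0+(s/t)z+\eta_s$, where $\eta$ is a
Brownian bridge from $0$ to $0$. Therefore
$$
\Big|\int_0^tf''(s)|\Xi_s|ds\Big|\le
|\beta|\Big(1+|z|\frac{\log(1+t)}t+\Lambda\Big),\qquad
\Lambda=\int_0^t\frac{|\eta_s|}{(1+s)^2}ds .
$$
The coordinates of $\eta_s/\sqrt s$ are centered Gaussian with variance at most
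one, and the weight $\sqrt s(1+s)^{-2}$ is integrable on $\RR_+$. By Jensen's
inequality $Ee^{|\beta|\Lambda}$ is bounded in $t$. Consequently
$Ee^{-|\beta|\Lambda}$ is bounded away from zero.

For large $t$ we have $|f'(t)|+|\beta|\log(1+t)/t\le r/2$. Then $m(t)$ lies
between constant multiples of
$$
t^{-3/2}\int_{\RR^3}|z|^{-1}e^{-3r|z|/2-|z-z_0|^2/2}dz
\qquad\text{and}\qquad
t^{-3/2}\int_{\RR^3}|z|^{-1}e^{-r|z|/2}dz .
$$
Thus $m(t)\asymp t^{-3/2}$. \qed

\end{document}
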